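# Balanced Pairing Makes Relativistic GANs Converge at a Data-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relativistic pairing GAN (RpGAN) compares each generated sample with a real partner. Existing analyses choose the partner arbitrarily or independently. We ask what a good choice of partner can achieve. We introduce *balanced pairing*, which prefers nearby partners while keeping the real marginal exact, and we compute its optimal discriminator in closed form. With this discriminator, the non-saturating generator flow converges globally and exponentially. For any data set smoothed by Gaussian noise of variance $\sigma^2$, the rate is at least $0.61/\sigma^2$, whatever the dimension and the number, weights and positions of the data points. On two clusters at distance $D$, the original GAN and the independently paired RpGAN need time $e^{\Omega(D^2/\sigma^2)}$ to correct the cluster weights. Changing only the pairing reduces this to $O(\log(D/\sigma))$, in units of $\sigma^2$.

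## 1 Introduction

Generative adversarial nets (GANs) [1] learn a distribution by moving generated samples along the gradient of a discriminator. On multimodal data this gradient often fails to carry samples from one mode to another, which leads to mode collapse.

One remedy is the RpGAN of Jolicoeur-Martineau [2], whose logistic version is called RS-GAN. On the landscape side, Sun, Fang and Schwing [3] proved that the empirical loss of the original JS-GAN has exponentially many bad basins, while that of RpGAN has none. Their RpGAN loss takes finitely many values, so the result gives a non-increasing path but no slope. On the convergence side, Huang et al. [4] proved local convergence of a regularized RpGAN. Huang and Zhang [5] proved global convergence of the JS-GAN flow, without a rate.

In [3] the pairs are fixed arbitrarily, and in [2, 4] they are drawn independently. Yet the pairing is a design choice, and one that a separable loss does not have. **Can the choice of pairs alone turn the absence of bad basins into fast global convergence?** We show that it can. Table 1 places this result among earlier ones.

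*Table 1: Guarantees for related models.*

| Work | Loss and pairing | Scope | Rate |
|---|---|---|---|
| [3] | RpGAN, arbitrary fixed pairs | global landscape | none |
| [4] | regularized RpGAN, independent pairs | local convergence | problem dependent |
| [5] | JS-GAN | global convergence | none |
| This work | RS-GAN, balanced pairs | global landscape and convergence | $0.61/\sigma^2$ for every smoothed data set |

**Challenges and our solutions.** First, the optimal discriminator for dependent pairs generally has no formula. We match the real and the fake sample through a shared label, which makes the optimum explicit. Second, a rate normally requires a log-Sobolev inequality for the whole target, whose constant is exponentially small for separated modes. Our discriminator is optimal for all labels at once, because a relativistic loss ignores additive constants. Hence we need the inequality only within each mode. Third, the non-saturating loss slows down samples by factors that can be arbitrarily small. We show that this costs only a universal constant.

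**Our contributions.**

- *Does the pairing change what the discriminator learns?* Under balanced pairing, the optimal discriminator gives the gradient of an entropic transport cost (Theorem 1).
- *Does this give fast global convergence?* The cost satisfies a global gradient inequality, and training converges at the rate of a single mode (Theorems 2 and 3). For the linear generator loss, polynomially many residual steps suffice (Proposition 1).
- *Is the pairing responsible?* The same losses are exponentially slow with independent pairs, and also with nearby pairs that are not balanced (Theorem 4).

Further related work is in Appendix A, and the proofs are in Appendices B–F.

## 2 Independent Pairing and Balanced Pairing

**Data.** The target on $\mathbb R^d$ is $p=\sum_{i=1}^n m_i\mu_i$. The weights $m_i>0$ sum to one, and $\mu_i=e^{-V_i}$ are probability densities with $V_i\in C^2$.

**Assumption 2.1.** Each $\mu_i$ satisfies the log-Sobolev inequality with constant $\rho>0$. That is, for positive $s\in H^1_{\rm loc}$ with $\int s\,d\mu_i=1$,
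$$2\rho\int s\log s\,d\mu_i\le\int\frac{|\nabla s|^2}{s}\,d\mu_i .$$

**Assumption 2.2.** There is $B<\infty$ with $|\nabla V_i-\nabla V_j|\le B$ everywhere, for all $i,j$.

The main example is *smoothed data*: $\mu_i=N(x_i,\sigma^2I)$ for arbitrary points $x_1,\dots,x_n$ of diameter $D$. Then $\rho=1/\sigma^2$ and $B=D/\sigma^2$.

A generated density $q$ is *admissible* if $\log q\in H^1_{\rm loc}\cap L^\infty_{\rm loc}$ and $\mathrm{KL}(q|p)<\infty$.

**Losses.** A pairing is a joint law $\Pi$ of a real sample $x$ and a fake sample $y\sim q$. The RS-GAN discriminator maximizes, over all measurable $f$,
$$\mathbb E_\Pi\,h(f(x)-f(y)),\qquad h(t)=-\log(1+e^{-t}).\tag{1}$$
The generator holds $f$ and the pairs fixed and descends $\mathbb E_\Pi\,\ell(f(x)-f(y))$. We treat the *non-saturating* loss $\ell(t)=\log(1+e^t)$ and the *linear* loss $\ell(t)=t$. A fake sample at $y$ then has mean velocity
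$$v(y)=w(y)\nabla f(y),\qquad w(y)=\mathbb E_\Pi[\ell'(f(x)-f(y))\mid y]\in(0,1].\tag{2}$$

**Definition 2.1 (run).** A curve of probability densities $q_t=u_tp$ is a *run with velocity $v$* if $\partial_tq+\nabla\cdot(qv)=0$ in distributions and, on every finite interval $[0,T]$,

- $\log u$ is bounded and $v\in L^2(dt\otimes p)$;
- $u\in C([0,T];L^2(p))\cap L^2(0,T;H^1(p))$.

**Pairings.** Independent pairing is $\Pi=p\otimes q$. To define ours, let $A=\{\alpha\in\mathbb R^n:\sum_i m_i\alpha_i=0\}$. For *prices* $\alpha\in A$, put
$$p_\alpha=\sum_i m_ie^{\alpha_i}\mu_i,\qquad \pi_i^\alpha=\frac{m_ie^{\alpha_i}\mu_i}{p_\alpha}.$$
The pairing $\Pi^\alpha$ draws $y\sim q$, then a label $i$ with probability $\pi_i^\alpha(y)$, and then $x\sim\mu_i$. For smoothed data, $y$ selects $x_i$ with probability proportional to $m_i\exp(\alpha_i-|y-x_i|^2/2\sigma^2)$ and is paired with a noisy copy of it.

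**Definition 2.2 (balanced pairing).** $\Pi^\alpha$ is *balanced* if $\int\pi_i^\alpha\,dq=m_i$ for all $i$.

A balanced pairing has marginals exactly $p$ and $q$. It differs from independent pairing only in which samples are compared. The following lemma collects facts of a standard kind from entropic transport.

**Lemma 1.** *Suppose $\mathrm{KL}(q|p)<\infty$.*

*(a) There is a unique balancing price vector $\alpha(q)\in A$.*

*(b) Let $\nu_i=\pi_i^{\alpha(q)}q/m_i$ be the law of the fakes with label $i$, and define $F(q)=\sum_i m_i\mathrm{KL}(\nu_i|\mu_i)$. Then*
$$F(q)=\max_{\alpha\in A}\int\log\frac q{p_\alpha}\,dq=\min_{\sum_i m_i\nu_i'=q}\ \sum_i m_i\mathrm{KL}(\nu_i'|\mu_i),\tag{3}$$
*where the $\nu_i'$ are probability densities and the maximum is attained at $\alpha(q)$. In particular, $F(p)=0$ and $\mathrm{KL}(q|p)\le F(q)\le\sum_i m_i\mathrm{KL}(q|\mu_i)$.*

*(c) If $\mathrm{KL}(q|p),\mathrm{KL}(q'|p)\le M$, then $|\alpha(q)|\le C$ and*
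$$|\alpha(q)-\alpha(q')|\le C\max_i\Big|\int\pi_i^{\alpha(q)}\,d(q-q')\Big|,$$
*where $C$ depends only on $M$ and the mixture.*

## 3 Intuition and a Toy Result

Let $d=1$, $\mu_1=N(0,1)$, $\mu_2=N(D,1)$ and $m_1=m_2=\frac12$. Consider the collapsed generator $q=\mu_1$.

**Claim 3.1.** *Up to additive constants, the optimal discriminators for independent and balanced pairing are*
$$f_{\rm ind}(y)=\log\big(1+e^{D(y-D/2)}\big),\qquad f_{\rm bal}(y)=\log\big(1+e^{Dy}\big).$$

Indeed, the prices $\alpha_2-\alpha_1=D^2/2$ give $\pi_2^\alpha(y)=1/(1+e^{-Dy})$, which has mean $\frac12$ under $q$ by symmetry. Theorem 1 below gives both formulas.

Both discriminators are nearly flat on the left and rise with slope $D$ on the right. For independent pairs the rise starts at $D/2$, where there are almost no fakes. For balanced pairs it starts at the median of the fakes. The half that has to leave is pushed towards the missing mode.

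## 4 Main Theoretical Results

### 4.1 Results in Function Space

Assumptions 2.1 and 2.2 hold throughout. Write $f_q=\log(p_{\alpha(q)}/q)$.

**Theorem 1 (optimal discriminator).**

*(i) For admissible $q$, the maximizer of (1) is unique up to a constant. It is $\log(p_\alpha/q)$ for $\Pi^\alpha$, and $\log(p/q)$ for independent pairing. In particular, it is $f_q$ for balanced pairing.*

*(ii) Along any run with velocity $v$, the function $t\mapsto F(q_t)$ is absolutely continuous and*
$$\frac d{dt}F(q_t)=-\int\nabla f_{q_t}\cdot v_t\,dq_t\quad\text{for a.e. }t.$$

Thus $-\nabla f_q$ is the gradient of $F$ with respect to the positions of the fakes. Although $F$ is not the value of (1), it is the landscape that the generator descends.

Let $w_q$ be the weight in (2) for balanced pairing and $f=f_q$. Set
$$\kappa=2(1-\log2)>0.61\ \text{ for the non-saturating loss},\qquad\kappa=2\ \text{ for the linear loss}.$$

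**Theorem 2 (landscape).** *Every admissible $q$ satisfies*
$$\int w_q|\nabla f_q|^2\,dq\ \ge\ \kappa\rho\,F(q).$$

A *training run* is a run with velocity $w_{q_t}\nabla f_{q_t}$.

**Theorem 3 (global convergence).** *Suppose $\log(q_0/p)$ is bounded. For either generator loss, a training run from $q_0$ exists for all time. Every such run satisfies*
$$\mathrm{KL}(q_t|p)\le F(q_t)\le e^{-\kappa\rho t}F(q_0).$$

The bound on $\log(q_0/p)$ does not enter the estimate, so the start may be arbitrarily close to total collapse.

**Corollary 4.1 (any smoothed data set).** *For smoothed data, let $q_0=(1-\delta)\,\lambda*N(0,\sigma^2I)+\delta p$. Here $\lambda$ is any law on the convex hull of the data and $0<\delta\le1$. Then*
$$\mathrm{KL}(q_t|p)\le\frac{D^2}{2\sigma^2}\,e^{-\kappa t/\sigma^2}.$$

**Corollary 4.2 (general smooth targets).** *Let $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V\succeq\rho I$ outside a compact set. Then $p$ has a finite decomposition satisfying both assumptions with this $\rho$. Hence the rate $\kappa\rho$ is achievable however high the barriers of $V$ are.*

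Remark 1: The constants are nearly sharp. Take $n=1$, $p=N(0,\sigma^2I)$ and $q=N(b,\sigma^2I)$, so that $|\nabla f_q|^2=2\rho F(q)$ everywhere. Theorem 2 is then an equality for the linear loss. For the non-saturating loss, $\int w_q\,dq\to\frac12$ as $b\to0$, so no constant above $1$ is possible.

Remark 2: The saturating loss $\ell=h$ satisfies no such inequality. In the same example, its mean weight tends to $0$ as $|b|\to\infty$.

### 4.2 Results for Residual Generators

We next restrict the generator to explicit steps by Lipschitz residual blocks $y\mapsto y+\eta v(y)$. Consider the linear loss and smoothed data, scaled so that $\sigma=1$.

Let $\mathcal V$ be the set of fields $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $|v|\le1$ and $\|\nabla v\|_{\rm op}\le\Lambda:=D+2$. The best first-order decrease of the generator loss over these blocks is
$$S(q)=\sup_{v\in\mathcal V}\int\nabla f_q\cdot v\,dq.$$

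**Proposition 1.** *(i) Every admissible $q$ satisfies $W_1(q,p)\le S(q)$.*

*(ii) Let $q_0$ be admissible, $0<\delta\le1$ and $\eta=\delta/(8d\Lambda^2)$. At step $k$, choose $v_k\in\mathcal V$ that attains $S(q_k)$ to within $\delta/2$, and set $q_{k+1}=(\mathrm{id}+\eta v_k)_\#q_k$. Then $W_1(q_k,p)\le\delta$ for some*
$$k\le32\,d\,\Lambda^2F(q_0)/\delta^2 .$$

### 4.3 Discussion of Implications

The speed-up is not a large learning rate in disguise. The gradient $\nabla f_q$ differs from $\nabla\log(p/q)$ by at most $B$. Also, Theorem 1(ii) and $w\le1$ give $\int_0^\infty\!\int|v_t|^2dq_t\,dt\le F(q_0)$.

Nor does it require exponentially accurate gradients or exponentially accurate balance.

**Proposition 2.** *(i) If a run has velocity $w_{q_t}(\nabla f_{q_t}+e_t)$ with $\|e_t\|_{L^2(q_t)}\le\varepsilon$, then*
$$F(q_t)\le e^{-\kappa\rho t/2}F(q_0)+\frac{\varepsilon^2}{\kappa\rho}.$$

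*(ii) Suppose the label frequencies $(\int\pi_i^{\hat\alpha}dq)_i$ are within $\gamma$ of $(m_i)_i$ in total variation. Then the optimal discriminator $\hat f$ for $\Pi^{\hat\alpha}$ satisfies $\|\nabla\hat f-\nabla f_q\|_{L^2(q)}^2\le(n-1)B^2\gamma$.*

Several gaps to practice remain. As in [3, 5], the discriminator is optimized between generator updates, and we do not bound the cost of learning it. The fakes form a continuum rather than a finite set of particles. Balance is imposed over the whole data set rather than within a mini-batch. Finally, the number of labels in Corollary 4.2 may be very large.

## 5 Case Study of Two Clusters

Take $\mu_1=N(0,\sigma^2I)$, $\mu_2=N(De_1,\sigma^2I)$ and $p=\frac12(\mu_1+\mu_2)$, with $D\ge8\sigma$. Start from $q_0=\frac34\mu_1+\frac14\mu_2$, which has the right clusters and the wrong weights.

**Theorem 4.** *Consider any run from $q_0$ with velocity $\omega_t\nabla\log(p/q_t)$, where $\omega$ is measurable and $0\le\omega\le M$. Then*
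$$\mathrm{TV}(q_t,p)\ge\frac18\qquad\text{for all }t\le\frac{\sigma^2}{10M}\exp\frac{(D-2\sigma)^2}{8\sigma^2}.$$

With $M=1$, this covers the following models with the saturating, non-saturating or linear generator loss:

- JS-GAN, whose optimal logit is $\log(p/q)$ however the samples are paired;
- RS-GAN with independent pairs;
- RS-GAN with the nearby but unbalanced pairing $\Pi^0$.

In contrast, Corollary 4.1 and Pinsker's inequality show that balanced pairing reaches $\mathrm{TV}\le\delta$ by time $\frac{2\sigma^2}{\kappa}\log\frac{D}{2\sigma\delta}$.

## 6 Conclusion

We asked whether the choice of partners matters in a relativistic GAN. It can change the training time from exponential to logarithmic in the separation of the modes. Under balanced pairing, any smoothed data set is learned at the rate of a single Gaussian, up to a universal constant. Whether this survives mini-batch balancing and a jointly trained discriminator is open.

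## A Related Work

**Entropic transport.** The prices are Sinkhorn potentials [9], and $F$ is a Schrödinger cost. The closest earlier results concern gradient flows of such costs.

- Chizat [6] studies a class of flows on compact domains that includes the analogue of our linear flow. He proves exponential convergence with a problem-dependent rate.
- Carlier, Chizat and Laborde [7] let all marginals move. They write the cost as the relative entropy of the optimal plan and apply a log-Sobolev inequality for the joint reference measure.
- Conforti, Lacker and Pal [8] use log-Sobolev inequalities for conditional laws in a flow with both marginals fixed.

The linear case of Theorem 2 adapts the idea of [7]. Keeping the label marginal fixed leaves only the conditional inequalities, which removes the dependence on mode separation. To our knowledge, the realization of this gradient by a relativistic discriminator and the non-saturating inequality are new.

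**Pairing.** Theorem 1(i) is a continuous form of the link between quasi-symmetric tables and the Bradley–Terry model [10]. Its independent case is well known. Transport couplings have been used to choose training pairs in flow matching [11].

**Other ingredients.** Decomposing a multimodal target into well-behaved components is common in sampling [12]. Proposition 1 combines the generator approach to Stein's method [13] with residual updates as in [14]. Theorem 4 is a bottleneck estimate of the kind familiar from metastability [15].

## B Proofs of Lemma 1 and Theorem 1

We have $\nabla\log p_\alpha=-\sum_i\pi_i^\alpha\nabla V_i$ and $\mathrm{TV}(\pi^\alpha(y),\pi^{\alpha'}(y))\le\|\alpha-\alpha'\|_\infty$. Together with the definition of $p_\alpha$ and Assumption 2.2, these give
$$\Big|\log\frac{p_\alpha}{p_{\alpha'}}\Big|\le\|\alpha-\alpha'\|_\infty,\qquad\Big|\nabla\log\frac{p_\alpha}{p_{\alpha'}}\Big|\le B\min(1,\|\alpha-\alpha'\|_\infty),\qquad|\nabla\pi_i^\alpha|\le B\pi_i^\alpha.\tag{4}$$
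A log-Sobolev inequality implies exponential integrability of Lipschitz functions [16]. Hence, by the entropy inequality,
$$\int|y|\,dq\le\mathrm{KL}(q|p)+\log\int e^{|y|}dp<\infty.\tag{5}$$

### B.1 Proof of Lemma 1

**Step 1: existence of prices.** Let $\Psi_q(\alpha)=\int\log(p_\alpha/p)\,dq$. Its gradient is $(\int\pi_i^\alpha dq)_i$. Its Hessian in direction $\xi$ is $\int\mathrm{Var}_{i\sim\pi^\alpha(y)}(\xi_i)\,dq$, which is positive for nonzero $\xi\in A$.

For every $i$ we have $p_\alpha/p\ge e^{\alpha_i}\pi_i^0$, and (4) gives $\log\pi_i^0(y)\ge-C-B|y|$. Thus
$$\Psi_q(\alpha)\ge\max_i\alpha_i-C-B\int|y|\,dq.\tag{6}$$
On $A$ we have $\max_i\alpha_i\ge c|\alpha|$ for some $c>0$. So $\Psi_q$ has a unique critical point on $A$, its minimizer. Being critical means that $\nabla\Psi_q$ is a multiple of $m$. Both vectors sum to one, so this is exactly the balance condition.

**Step 2: the formulas for $F$.** Put $\alpha=\alpha(q)$. Then
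$$\nu_i/\mu_i=e^{\alpha_i}q/p_\alpha=e^{\alpha_i-f_q}.\tag{7}$$
Since $\sum_i m_i\alpha_i=0$, we get $F(q)=-\int f_q\,dq=\mathrm{KL}(q|p)-\min_A\Psi_q$. This is the first formula in (3).

If $\sum_i m_i\nu_i'=q$, then (7) gives
$$\sum_i m_i\mathrm{KL}(\nu_i'|\mu_i)=\sum_i m_i\mathrm{KL}(\nu_i'|\nu_i)-\int f_q\,dq\ge F(q),$$
with equality at $\nu'=\nu$. The two bounds on $F$ follow by taking $\alpha=0$ and $\nu_i'=q$. For $q=p$, take $\nu_i'=\mu_i$.

**Step 3: stability.** By (5), (6) and $\Psi_q(0)=0$, both $\alpha=\alpha(q)$ and $\alpha'=\alpha(q')$ lie in a ball of $A$ depending only on $M$. By (5), $q'$ gives mass at least $\frac12$ to a fixed ball of $\mathbb R^d$. By compactness, $\Psi_{q'}$ is therefore $c$-strongly convex on the ball of prices, with $c=c(M)>0$.

Using $\nabla\Psi_{q'}(\alpha')=m=\nabla\Psi_q(\alpha)$, we obtain
$$c|\alpha-\alpha'|^2\le\langle\nabla\Psi_{q'}(\alpha)-\nabla\Psi_q(\alpha),\,\alpha-\alpha'\rangle,$$
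which gives (c). ∎

### B.2 Proof of Theorem 1

**Step 1: the discriminator.** The density of $\Pi^\alpha$ is
$$\Pi(x,y)=\frac{q(y)}{p_\alpha(y)}\sum_i m_ie^{\alpha_i}\mu_i(x)\mu_i(y).$$
The sum is symmetric in $x$ and $y$. Hence $\Pi(x,y)/\Pi(y,x)=e^{f(x)-f(y)}$ for $f=\log(p_\alpha/q)$. The same identity holds for $p\otimes q$ with $f=\log(p/q)$.

For any discriminator $g$, write $t=g(x)-g(y)$. Its objective equals
$$\frac12\iint\big[\Pi(x,y)h(t)+\Pi(y,x)h(-t)\big]\,dx\,dy.$$
For $a,b>0$, the function $ah(t)+bh(-t)$ has the unique maximizer $t=\log(a/b)$. The optimal value is finite, since it lies in $[-\log2,0]$. So $g$ is optimal exactly when $g(x)-g(y)=f(x)-f(y)$ almost everywhere. This proves (i).

**Step 2: a chain rule.** Since $C_c^\infty$ is dense in $H^1(p)$, a run satisfies
$$\frac d{dt}\int\zeta\,dq_t=\int\nabla\zeta\cdot v_t\,dq_t\qquad\text{for all }\zeta\in H^1(p).\tag{8}$$
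In particular, $\partial_tu\in L^2(0,T;H^1(p)^*)$. For $\Phi\in C^2(0,\infty)$ we then have, in integrated form,
$$\frac d{dt}\int\Phi(u_t)\,dp=\int\Phi''(u_t)\nabla u_t\cdot v_t\,dq_t.\tag{9}$$
To see this, mollify $u$ in time and use the ordinary chain rule. The mollified functions $u^\epsilon$ take values in a fixed compact subset of $(0,\infty)$. Locally in time, $\Phi'(u^\epsilon)\to\Phi'(u)$ in $L^2H^1(p)$ and $\partial_tu^\epsilon\to\partial_tu$ in $L^2H^1(p)^*$. So the identity passes to the limit.

**Step 3: the derivative of $F$.** Let $E(t,\alpha)=\int\log(q_t/p_\alpha)\,dq_t$. Apply (9) with $\Phi(u)=u\log u$ and (8) with $\zeta=\log(p_\alpha/p)$. This gives
$$E(t,\alpha)-E(s,\alpha)=-\int_s^t\!\!\int\nabla\log\frac{p_\alpha}{q_\tau}\cdot v_\tau\,dq_\tau\,d\tau.$$
With $\alpha_t=\alpha(q_t)$, the maximum formula in (3) yields
$$E(t,\alpha_s)-E(s,\alpha_s)\le F(q_t)-F(q_s)\le E(t,\alpha_t)-E(s,\alpha_t).$$
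Sum these inequalities over a partition of $[s,t]$ and let its mesh tend to zero. The prices are continuous in time by Lemma 1(c). By (4), both sums converge to $-\int_s^t\!\int\nabla f_{q_\tau}\cdot v_\tau\,dq_\tau\,d\tau$. This proves (ii). ∎

## C Proof of Theorem 2

**Step 1: split by labels.** Write $f=f_q$ and $r_i=\nu_i/\mu_i$. By (7), $\nabla f=-\nabla\log r_i$ for every $i$ simultaneously. Balance gives $\int r_i\,d\mu_i=1$. Since $\Pi=\sum_i m_i\,\mu_i\otimes\nu_i$,
$$\int w_q|\nabla f|^2dq=\sum_i m_iI_i,\qquad I_i=\iint\ell'(f(x)-f(y))\frac{|\nabla r_i(y)|^2}{r_i(y)}\,d\mu_i(x)\,d\mu_i(y).$$
It suffices to prove $I_i\ge\kappa\rho\,\mathrm{KL}(\nu_i|\mu_i)$. For the linear loss, this is Assumption 2.1.

**Step 2: the non-saturating weight.** Drop the index $i$. By (7),
$$\ell'(f(x)-f(y))=\frac{r(y)}{r(x)+r(y)}.$$
Put $s=(1+r)/2$ and $\phi(z)=z\log z-z+1$. Jensen's inequality in $x$, followed by Assumption 2.1 for $s$, gives
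$$I=\iint\frac{|\nabla r(y)|^2}{r(x)+r(y)}\,d\mu\,d\mu\ \ge\int\frac{|\nabla r|^2}{1+r}\,d\mu=2\int\frac{|\nabla s|^2}{s}\,d\mu\ \ge\ 4\rho\int\phi(s)\,d\mu.$$

**Step 3: a scalar inequality.** Let $c=\phi(\frac12)=(1-\log2)/2$ and $g(z)=\phi(\frac{1+z}2)-c\,\phi(z)$. Then
$$g''(z)=\frac1{2(1+z)}-\frac cz.$$
This is negative below $z_0=2c/(1-2c)<1$ and positive above it.

Since $g(1)=g'(1)=0$, convexity gives $g\ge0$ on $[z_0,\infty)$. Since $g(0)=0$ and $g(z_0)\ge0$, concavity gives $g\ge0$ on $[0,z_0]$. Therefore
$$I\ge4c\rho\int\phi(r)\,d\mu=2(1-\log2)\,\rho\,\mathrm{KL}(\nu|\mu).\qquad∎$$

## D Proofs of Theorem 3 and Its Corollaries

### D.1 Proof of Theorem 3

Along a training run, $q_t$ is admissible for a.e. $t$. Theorems 1(ii) and 2 give $\frac d{dt}F(q_t)\le-\kappa\rho F(q_t)$, which proves the estimate.

It remains to construct a run on $[0,1]$, since we can then restart from its endpoint. Below, $C$ denotes constants independent of the step $\tau=1/N$.

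**Step 1: freeze the prices and weights.** At time $k\tau$, compute $\alpha^k=\alpha(q_{k\tau})$ and $w^k=w_{q_{k\tau}}$. Neither involves derivatives of $q$. On $[k\tau,(k+1)\tau]$, write $r=q/p_{\alpha^k}$ and solve the linear equation
$$p_{\alpha^k}\,\partial_tr=\nabla\cdot(w^kp_{\alpha^k}\nabla r).$$
If $\log r_{k\tau}$ is bounded, then $w^k\ge\ell'(-2\|\log r_{k\tau}\|_\infty)>0$. So $\mathcal E_k(r)=\int w^k|\nabla r|^2p_{\alpha^k}$ is a Dirichlet form on $L^2(p_{\alpha^k})$ with domain $H^1(p)$, and $\mathcal E_k(1)=0$.

Its symmetric Markov semigroup [17] solves the equation. It preserves mass and any constant upper and lower bounds on $r$. By induction we obtain a run $q^\tau=u^\tau p$ with velocity $v^\tau=-w^k\nabla\log r$.

**Step 2: an entropy bound.** By (4), $|\nabla\log u^\tau-\nabla\log r|\le B$. So (9) and Young's inequality give
$$\frac d{dt}\mathrm{KL}(q_t^\tau|p)\le-\frac12\int w^k|\nabla\log r|^2dq_t^\tau+\frac{B^2}2.$$
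Consequently,
$$\sup_t\mathrm{KL}(q_t^\tau|p)\le C,\qquad\int_0^1\!\!\int|v^\tau|^2dq^\tau dt\le\int_0^1\!\!\int w^k|\nabla\log r|^2dq^\tau dt\le C.\tag{10}$$

**Step 3: pointwise bounds.** By Lemma 1(c), (8), (4) and (10),
$$\sum_k|\alpha^{k+1}-\alpha^k|\le CB\int_0^1\!\!\int|v^\tau|\,dq^\tau dt\le C.$$
The norm $\|\log r\|_\infty$ does not increase within an interval. At a change of prices it increases by at most $\|\alpha^{k+1}-\alpha^k\|_\infty$. Hence $|\log r|\le C$, $|\log u^\tau|\le C$ and $w^k\ge1/C$.

With (10), it follows that $u^\tau$ is bounded in $L^2H^1(p)$ and $\partial_tu^\tau$ is bounded in $L^2H^1(p)^*$.

**Step 4: compactness.** By the Aubin–Lions lemma [18], these two bounds give relative compactness in $L^2([0,1]\times U)$ for every ball $U$. Since $u^\tau$ is uniformly bounded, a subsequence converges to some $u$ strongly in $L^2(dt\otimes p)$. We may also assume that $\nabla u^\tau$ and $\partial_tu^\tau$ converge weakly.

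The frozen values have the same limit. Indeed, $(1-e^{-z})^2\le1-e^{-2z}$ for $z\ge0$, so the spectral theorem in $L^2(p_{\alpha^k})$ gives
$$\|r_t-r_{k\tau}\|^2\le\|r_{k\tau}\|^2-\|r_t\|^2=2\int_{k\tau}^t\mathcal E_k(r_s)\,ds$$
on the $k$th interval. Integrating in $t$ and summing over $k$, we get
$$\int_0^1\big\|u_t^\tau-u^\tau_{\tau\lfloor t/\tau\rfloor}\big\|_{L^2(p)}^2\,dt\le C\tau.$$

**Step 5: the limit is a training run.** Let $q_t=u_tp$. Along a further subsequence, the frozen values converge to $u_t$ in $L^2(p)$ for a.e. $t$. By Lemma 1(c), the frozen prices converge to $\alpha(q_t)$. The frozen discriminators therefore converge to $f_{q_t}$ in $L^2(p)$. Now
$$w_q(y)=\sum_i\pi_i^{\alpha(q)}(y)\int\ell'(f_q(x)-f_q(y))\,d\mu_i(x),$$
where $\ell'$ is bounded and Lipschitz and $\mu_i\le p/m_i$. So the frozen weights converge to $w_{q_t}$, boundedly and in $L^2(dt\otimes p)$. It follows that
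$$u^\tau v^\tau=-w^k\big(\nabla u^\tau-u^\tau\nabla\log(p_{\alpha^k}/p)\big)$$
converges weakly to $u\,w_q\nabla f_q$.

Thus $q$ solves the continuity equation with the required velocity and initial value. It inherits the bounds of Step 3. The bounds on $u$ in $L^2H^1(p)$ and on $\partial_tu$ in $L^2H^1(p)^*$ imply $u\in C([0,1];L^2(p))$. ∎

### D.2 Proofs of the Corollaries

**Proof of Corollary 4.1.** For $z$ in the convex hull of the data, $z\cdot y\le\max_i x_i\cdot y$. Hence the ratio of the density of $N(z,\sigma^2I)$ to $p$ is bounded uniformly in $z$. Also $q_0\ge\delta p$, so Theorem 3 applies.

Convexity of relative entropy gives $\mathrm{KL}(q_0|\mu_i)\le D^2/2\sigma^2$ for every $i$. Lemma 1(b) gives the same bound for $F(q_0)$. ∎

**Proof of Corollary 4.2.** Let $K$ be a closed ball containing the compact set. Choose $L>0$ with $\nabla^2V+LI\succeq(\rho+1)I$ on $K$.

We have $e^{L|x|^2/2}=\mathbb E\,e^{z\cdot x}$ for $z\sim N(0,LI)$. Truncated Riemann sums approximate this integral in $C^2(K)$. So there is a finite sum $Z(x)=\sum_i c_ie^{z_i\cdot x}$, with $c_i>0$, such that $\nabla^2\log Z\succeq(L-1)I$ on $K$. Moreover, $\log Z$ is convex everywhere.

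Define $m_i\mu_i=p\,c_ie^{z_i\cdot x}/Z$. Then $V_i=V+\log Z-z_i\cdot x+\text{const}$, so $\nabla^2V_i\succeq\rho I$ everywhere. By the Bakry–Émery criterion [16], this implies Assumption 2.1. Assumption 2.2 holds because $\nabla V_i-\nabla V_j=z_j-z_i$. ∎

## E Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Write $\alpha=\alpha(q)$ and $\pi_i=\pi_i^\alpha$, and define
$$J(v)=\int(\nabla\cdot v+v\cdot\nabla\log p_\alpha)\,dq.$$
For $v\in\mathcal V$, integration by parts gives $J(v)=\int\nabla f_q\cdot v\,dq$. By smooth cutoffs and (5), $J(v)\le S(q)$ also holds for every smooth $v$ with $|v|\le1$ and $\|\nabla v\|_{\rm op}\le D+1$.

**Step 1: one field for each label.** Let $g$ be a mollified 1-Lipschitz function and let $\xi\sim N(0,I)$. Define
$$v_i(y)=-\int_0^\infty e^{-t}\,\mathbb E\,\nabla g\big(x_i+e^{-t}(y-x_i)+\sqrt{1-e^{-2t}}\,\xi\big)\,dt.$$
This is $-\int_0^\infty\nabla P_tg\,dt$, where $P_t$ is the Ornstein–Uhlenbeck semigroup of $\mu_i$. Hence
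$$\nabla\cdot(\mu_iv_i)=\Big(g-\int g\,d\mu_i\Big)\mu_i.$$
Clearly $|v_i|\le1$. Gaussian integration by parts gives $\|\nabla v_i\|_{\rm op}\le\int_0^\infty e^{-2t}(1-e^{-2t})^{-1/2}dt=1$.

**Step 2: combine the fields.** Let $v=\sum_i\pi_iv_i$. Then $|v|\le1$, and (4) gives $\|\nabla v\|_{\rm op}\le D+1$. Since $p_\alpha v=\sum_i m_ie^{\alpha_i}\mu_iv_i$,
$$J(v)=\int\frac{\nabla\cdot(p_\alpha v)}{p_\alpha}\,dq=\sum_i\int\pi_i\Big(g-\int g\,d\mu_i\Big)dq=\int g\,d(q-p).$$
The last equality uses balance. Taking the supremum over $g$ proves (i).

**Step 3: descent.** Let $R=\mathrm{id}+\eta v$ with $v\in\mathcal V$. Since $\eta\Lambda\le\frac12$, this is a diffeomorphism. A change of variables gives
$$\mathrm{KL}(R_\#\nu_i|\mu_i)-\mathrm{KL}(\nu_i|\mu_i)=\int\Big[\eta v\cdot(y-x_i)+\tfrac{\eta^2}2|v|^2-\log\det(I+\eta\nabla v)\Big]d\nu_i.$$
In particular, $R_\#q$ has finite relative entropy by joint convexity, and so is admissible.

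For complex $|z|\le\frac12$ we have $|\log(1+z)-z|\le|z|^2$. Applied to the eigenvalues of $\eta\nabla v$, this gives $-\log\det(I+\eta\nabla v)\le-\eta\nabla\cdot v+d\eta^2\Lambda^2$. Summing over $i$ with weights $m_i$ and using the minimum formula in (3),
$$F(R_\#q)\le F(q)-\eta J(v)+2d\Lambda^2\eta^2.$$
If $W_1(q_k,p)>\delta$, then $J(v_k)\ge\delta/2$ by (i). So $F$ drops by at least $\eta\delta/4=\delta^2/(32d\Lambda^2)$. Since $F\ge0$, (ii) follows. ∎

### E.2 Proof of Proposition 2

Theorem 1(ii), Young's inequality and $w\le1$ give
$$\frac d{dt}F\le-\frac12\int w_q|\nabla f_q|^2dq+\frac{\varepsilon^2}2\le-\frac{\kappa\rho}2F+\frac{\varepsilon^2}2.$$
This proves (i).

For (ii), let $\alpha=\alpha(q)$ and order the labels so that $\hat\alpha_i-\alpha_i$ is non-decreasing. For every $y$, the ratio $\pi_i^{\hat\alpha}/\pi_i^\alpha$ is then non-decreasing in $i$. Hence
$$\Delta_k:=\sum_{i>k}(\pi_i^{\hat\alpha}-\pi_i^\alpha)\ge0,\qquad\int\Delta_k\,dq\le\gamma.$$
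Summation by parts gives $e:=\nabla\hat f-\nabla f_q=-\sum_{k<n}\Delta_k(\nabla V_{k+1}-\nabla V_k)$. So $|e|\le B\sum_k\Delta_k$. Also $|e|\le B$ by (4). Multiplying these two bounds and integrating proves (ii). ∎

## F Proof of Theorem 4

**Step 1: bounds along the run.** Here $v=-\omega\nabla\log u$ and $\frac12\le u_0\le\frac32$. By (9), $\int\Phi(u_t)\,dp$ is non-increasing for every convex $\Phi\in C^2$. Taking $\Phi(u)=\mathrm{dist}(u,[\frac12,\frac32])^3$ shows that $\frac12\le u_t\le\frac32$. Taking $\Phi(u)=u\log u$ gives
$$\int_0^t\!\!\int\omega|\nabla\log u|^2dq_s\,ds\le\mathrm{KL}(q_0|p)\le\int(u_0-1)^2dp\le\frac14.$$

**Step 2: little mass crosses the middle.** Let $\chi(y)$ equal $1$ for $y_1\le D/2-\sigma$ and $0$ for $y_1\ge D/2+\sigma$, and be linear in between. Put $\theta=\exp(-(D-2\sigma)^2/8\sigma^2)\le e^{-9/2}$. The Gaussian tail bound gives
$$\int\chi\,d(q_0-p)\ge\frac{1-2\theta}4,\qquad\int|\nabla\chi|^2dp\le\frac\theta{4\sigma^2}.$$
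By (8), Cauchy–Schwarz and Step 1,
$$\Big|\int\chi\,d(q_t-q_0)\Big|^2\le\frac14\cdot Mt\cdot\frac32\cdot\frac\theta{4\sigma^2}.$$
For $t\le\sigma^2/(10M\theta)$, the right side is at most $3/320$. Since $0\le\chi\le1$,
$$\mathrm{TV}(q_t,p)\ge\frac14-\frac\theta2-\sqrt{\frac3{320}}>\frac18.\qquad∎$$
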